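# Exact First-Order Oracles for a Nearby Convex Loss from Function Values, with Application to Zeroth-Order ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zeroth-order ADMM replaces the gradient in each worker's implicit update by a finite-difference estimate. This estimate need not be the gradient of any convex function, and the update can have many solutions. We ask whether a worker that sees only function values can behave *exactly* like a first-order worker with a nearby loss, fixed before any message arrives. We show that it can, provided that its evaluations are repeatable and accurate to polynomially many bits. For a smooth convex loss in dimension $d$, a random seed defines a surrogate with the same strong convexity and smoothness constants that is $\epsilon$-close on a prescribed ball. The values, gradients and proximal points of the surrogate are computed exactly, with no memory of earlier calls. With high probability over a seed drawn independently of the loss, the number of evaluations is polynomial in $d$, $\log(1/\epsilon)$ and the logarithms of the problem bounds, simultaneously for all inputs. Lipschitz convex losses have polyhedral surrogates on a cube with similar guarantees. We apply the smooth result to consensus ADMM with a deviation test for Byzantine workers.

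## I. Introduction

In consensus ADMM, every worker repeatedly solves an equation that involves the gradient of its local loss [1]. The convergence theory relies on this gradient coming from one fixed convex function. So does a defense against Byzantine workers proposed by Li et al. [2], which rejects a neighbor whose accumulated disagreement exceeds a threshold. Cao and Lai [3] bring this defense to the zeroth-order setting by placing coordinate-wise central differences inside the local equation. These differences are close to the gradient, but they lose its structure. Section V shows that the local equation can then have a continuum of solutions. It also shows that, at any fixed difference radius, two honest workers can disagree forever.

This suggests a question. Can polynomially many function values solve the local equation exactly, for a convex loss that is close to the true one and does not depend on the messages received?

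Several lines of work come close. Gradient estimators [4], [5] and the ellipsoid method [6] turn function values into approximate first-order information, but their answers need not be consistent with one convex function. Randomized smoothing [7] defines a fixed convex function, whose gradient is only estimated by a finite sample. The closest result we know is the transfer theorem of Kerger et al. [8]. It repairs inexact first-order answers online so that they agree with a convex function. That function depends on the query history, and the error bound grows with the number of queries. In a network, the history is unbounded and partly controlled by the attackers.

Answering consistently without a history is the task of a local filter [9]. Convexity has been reconstructed in low dimension [10]. Filters for the Lipschitz property of arbitrary inputs need exponentially many lookups in the dimension [11], and the recent corrector in [12] returns values close to those of one Lipschitz function. Exact oracles for a surrogate are also studied under the name deterministic smoothing. For nonconvex Lipschitz functions, smoothings that preserve approximate stationarity have exponential cost [13], [14]. We know of no earlier history-independent exact convex oracle whose cost is polynomial in $d$ and $\log(1/\epsilon)$.

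In this paper, we construct one. We sample a transform of the loss on a grid, perturb the samples, and take their lower convex hull. The hull is convex by definition, so the difficulty is to evaluate it, since a single grid cell has $2^d$ corners. We let the grid spacing decrease geometrically from one coordinate to the next. Coordinates can then be decided one at a time, except at near-ties. Random offsets attached to coordinate prefixes ensure that, with high probability, no input meets more than $O(d^2)$ near-ties.

Sequential rounding is in the spirit of Babai's nearest-plane method [15], and random tie-breaking follows the isolation principle [16], [17]. The transform that preserves smoothness uses the sup- and inf-convolutions of Lasry and Lions [18].

## II. Model

Consider $n\ge2$ workers on a connected undirected graph. Worker $i$ has a convex loss $f_i$ on $\mathbb R^d$. Starting from $\theta_i^1=0$ and $\alpha_i^0=0$, the method of [3] performs

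$$\alpha_i^k=\alpha_i^{k-1}+c\sum_{j\in\mathcal N_i^k}(\theta_i^k-\theta_j^k),\tag{1}$$

$$g_i(\theta_i^{k+1})+2c|\mathcal N_i^k|\theta_i^{k+1}=c\sum_{j\in\mathcal N_i^k}(\theta_i^k+\theta_j^k)-\alpha_i^k.\tag{2}$$

Here $c>0$, and $\mathcal N_i^k$ contains the neighbors $j$ with $\sum_{t\le k}\|\theta_i^t-\theta_j^t\|\le U$. Byzantine workers may send arbitrary vectors. In [3], the $l$th coordinate of $g_i(\theta)$ is $(f_i(\theta+ue_l)-f_i(\theta-ue_l))/(2u)$. Our goal is to use $g_i=\nabla\phi_i$ for a fixed convex function $\phi_i$ and to solve (2) exactly.

We drop the index $i$ until Section IV-D. Let $\mathcal F_{\mu,M}$ be the set of $\mu$-strongly convex functions on $\mathbb R^d$ with $M$-Lipschitz gradient. Fix integers $D,R\ge1$, an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. The loss satisfies one of the next two assumptions, with known constants.

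**Assumption 1.** *$f\in\mathcal F_{\mu,M}$ with $0\le\mu<M<\infty$, $f(0)=0$ and $\|\nabla f(0)\|\le D$.*

**Assumption 2.** *$f$ is convex and $D$-Lipschitz on $\mathbb R^d$, and $f(0)=0$.*

Throughout, *polynomial* means bounded by a universal polynomial in $d$ and

$$\log\big(2+M+(M-\mu)^{-1}+D+R+\epsilon^{-1}+\delta^{-1}\big).$$

The two terms containing $M$ are omitted under Assumption 2.

**Assumption 3.** *The worker can evaluate a fixed function $\tilde f$ with $|\tilde f-f|\le2^{-N_0}$, where $N_0$ is a sufficiently large polynomial.*

The error $\tilde f-f$ is otherwise arbitrary. The condition $f(0)=0$ is only a normalization, because subtracting $\tilde f(0)$ at most doubles this error.

We use two standard consequences of the ellipsoid method.

**Fact 1** ([6, Theorem 4.3.13]). *Let $H$ be convex, $V$-Lipschitz and bounded in absolute value by $V$ on $[-a,a]^j$, where $1\le a\le V$ is an integer. A deterministic algorithm finds a point of this cube at which $H$ is within $\zeta$ of its minimum, using only approximate values of $H$ on the cube. Its running time, number of evaluations and required bits of accuracy are polynomial in $j$, $\log V$ and $\log(1/\zeta)$.*

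**Fact 2** ([6, Theorem 6.4.9]). *A linear program over a rational polyhedron with an exact separation oracle can be solved exactly. The time and the number of oracle calls are polynomial in the dimension, the encoding length of the objective, and a bound on the encoding length of each defining inequality.*

## III. Algorithm

### A. Normalizing the loss

Let $C=[-1,1]^d$, and let $\gamma\le1/4$ be a power of two, chosen below. Call $F$ *admissible* if $F\in\mathcal F_{\gamma,1/\gamma}$ and $|F|\le7d/\gamma$ on $C$. Such a function is $15d/\gamma$-Lipschitz on $C$.

Under Assumption 1, put $\Delta=M-\mu$ and $r=\lceil R+D/\Delta\rceil$. Take the largest allowed $\gamma$ with $4\gamma\Delta r^2\le\epsilon$, and define

$$f_0(x)=\frac{f(rx)-\frac\mu2\|rx\|^2}{\Delta r^2},\qquad f_\gamma(x)=(1-2\gamma)f_0(x)+\frac\gamma2\|x\|^2,$$

$$F(z)=\max_x\Big\{f_\gamma(x)-\frac12\|x-z\|^2\Big\}.\tag{3}$$

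Under Assumption 2, take the largest allowed $\gamma$ with $2\gamma dDR\le\epsilon$, and define

$$f_0(x)=\frac{f(Rx)}{DR},\qquad F(z)=\min_x\Big\{f_0(x)+\frac{\|x-z\|^2}{4\gamma}\Big\}+\frac\gamma2\|z\|^2.\tag{4}$$

Lemma 1 will show that $F$ is admissible and can be evaluated efficiently in both cases.

### B. Defining the surrogate

Let $Q$ be the smallest power of two with $Q\ge64d^2/\gamma^2$. Set

$$h_k=Q^{-k},\qquad \eta_k=\frac{h_{k+1}^2}{\gamma},\qquad \Pi=Q^{d+1},\qquad \Lambda=C\cap\prod_{k=1}^dh_k\mathbb Z.$$

We view the grid $\Lambda$ as the set of leaves of a tree. A node of depth $k$ is a prefix $a=(z_1,\dots,z_k)$ of a grid point. Each node other than the root has a label $\xi(a)\in\{0,1/Q,\dots,1-1/Q\}$ and an offset

$$W(a)=\sum_{j=1}^k\frac{\gamma h_j^2}{4}\,\xi(z_1,\dots,z_j).$$

The root has offset zero. The labels are uniform and $2dB$-wise independent, where

$$B=16d^2+\lceil\log_2(N/\delta)\rceil.\tag{5}$$

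Here $N=1$ for a single loss. Larger values are used only in Corollary 1.

To generate the labels, identify the nodes with distinct elements of a binary field whose elements have $O(d^2\log Q)$ bits. Evaluate a uniformly random polynomial of degree less than $2dB$ and keep $\log_2Q$ bits. The coefficients of this polynomial form the *seed*, which has polynomial length.

For $z\in\Lambda$, let $\hat F(z)$ be the rational output of one fixed deterministic procedure that computes $F(z)$ within $\eta_d$. Define the heights and their lower convex hull by

$$y(z)=\hat F(z)+W(z),\qquad P(x)=\min\Big\{\sum_{z\in\Lambda}\lambda_zy(z):\ \sum_{z\in\Lambda}\lambda_zz=x\Big\},\tag{6}$$

where $\lambda$ ranges over probability vectors. The function $P$ is convex and polyhedral, with domain $C$. Its conjugate is $P^*(p)=\max_{z\in\Lambda}\{\langle p,z\rangle-y(z)\}$.

Under Assumption 1, the surrogate is

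$$\phi(\theta)=\Delta r^2\phi_0(\theta/r)+\frac\mu2\|\theta\|^2,\qquad \phi_0(x)=\min_{z\in C}\Big\{P(z)+\frac12\|x-z\|^2\Big\}.\tag{7}$$

Under Assumption 2, it is $\phi(\theta)=DR\,P(\theta/R)$. The worker stores only the seed and recomputes heights when it needs them.

### C. Evaluating the surrogate

For $p\in[-\Pi,\Pi]^d$ and a node $a$ of depth $k$, define

$$V_p(a)=W(a)+\min\{F(z)-\langle p,z\rangle:\ z\in C,\ (z_1,\dots,z_k)=a\}.\tag{8}$$

The remaining coordinates are continuous, so Fact 1 applies to (8). The *gap* of a nonroot node is its value $V_p$ minus the smallest value among the children of its parent.

**Algorithm 1: Search$(p)$**

Let $\mathcal L_0$ contain only the root. For $k=1,\dots,d$ and each $a\in\mathcal L_{k-1}$:

1. Compute a number $\hat t$ within $h_k$ of the $k$th coordinate of the minimizer in (8).
2. For each of the at most five children $(a,t)$ with $|t-\hat t|\le2h_k$, compute $V_p(a,t)$ within $\eta_k/2$.
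3. Add to $\mathcal L_k$ those of these children whose computed value is within $4\eta_k$ of the smallest one.

Output $\mathcal L_d$.

The second routine solves, for $s>0$ and $b\in\mathbb R^d$, the problem

$$\min_{z\in C}\ P(z)+\frac s2\|z\|^2-\langle b,z\rangle.\tag{9}$$

**Algorithm 2: Solve$(s,b)$**

1. Clip every coordinate of $b$ to $[-\Pi-s,\Pi+s]$, obtaining $\bar b$.
2. Use Fact 1 to minimize $H(p)=sP^*(p)+\frac12\|p-\bar b\|^2$ over $[-\Pi,\Pi]^d$ to accuracy $\eta_d^2/(8d)$. Evaluate $P^*(p)$ by maximizing over Search$(p)$. Call the result $\hat p$.
3. Solve (9) with $\Lambda$ replaced by Search$(\hat p)$ in (6). This is an explicit convex quadratic program in $\lambda$. Output its value and the point $\sum_z\lambda_zz$.

## IV. Convergence Analysis

We first bound the surrogate error. We then show that no input makes the search large. These two steps give the exact oracles, which we finally apply to ADMM.

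### A. Bound on the surrogate error

**Lemma 1.** *The functions (3) and (4) are admissible. Under Assumption 3, their values on $C$ can be computed to polynomially many bits with polynomially many evaluations. In case (3),*

$$f_\gamma(x)=\min_z\Big\{F(z)+\frac12\|x-z\|^2\Big\},\tag{10}$$

*and the minimizer lies in $C$ whenever $\|x\|\le R/r$. In case (4), $|F-f_0|\le\gamma d$ on $C$.*

*Proof.* In case (3), $f_0\in\mathcal F_{0,1}$. Hence $q=\frac12\|\cdot\|^2-f_\gamma$ belongs to $\mathcal F_{\gamma,1-\gamma}$, and $F=q^*-\frac12\|\cdot\|^2$. Since $q^*\in\mathcal F_{1/(1-\gamma),1/\gamma}$, we have $F\in\mathcal F_{\gamma,1/\gamma}$. Equation (10) is the identity $q^{**}=q$. Its minimizer is $\nabla q(x)$, whose norm is at most $D/(\Delta r)+\|x\|$. This is at most one when $\|x\|\le R/r$.

At $z_0=\nabla q(0)$ we have $\|z_0\|\le1$, $F(z_0)=-\frac12\|z_0\|^2$ and $\nabla F(z_0)=-z_0$. Thus $|F|\le\frac12+2\sqrt d+2d/\gamma\le7d/\gamma$ on $C$. For $z\in C$, the maximizer $\nabla q^*(z)$ of the concave problem (3) has norm at most $2\sqrt d/\gamma$. Fact 1 therefore evaluates $F$.

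In case (4), the first term is a Moreau envelope of a convex $1$-Lipschitz function. It is convex and $1/(2\gamma)$-smooth, and it lies between $f_0-\gamma$ and $f_0$. Its minimizer is within $2\gamma$ of $z$. All the claims follow. ∎

**Lemma 2.** *For every seed, $|P-F|\le\eta_0$ on $C$. For every node $a$ of depth $k$ and every $p$,*

$$\Big|V_p(a)-\min_{z\in\Lambda\text{ below }a}\{y(z)-\langle p,z\rangle\}\Big|\le\eta_k.\tag{11}$$

*Proof.* For $k=d$, (11) is the accuracy of $\hat F$. Let $k<d$. Every leaf $z$ below $a$ satisfies $y(z)\ge F(z)+W(a)-\eta_d$, which proves one direction.

For the other direction, take $x\in C$ with prefix $a$. Round each remaining coordinate at random to an adjacent grid value, preserving its mean. This gives a random leaf $Z$ below $a$ with $\mathbb EZ=x$ and $\mathbb E\|Z-x\|^2\le\frac14\sum_{j>k}h_j^2$. By smoothness,

$$\mathbb E\,y(Z)\le F(x)+W(a)+\Big(\frac1{8\gamma}+\frac\gamma4\Big)\sum_{j>k}h_j^2+\eta_d\le F(x)+W(a)+\eta_k.$$

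Here we used $\sum_{j>k}h_j^2\le2h_{k+1}^2$ and $\eta_d\le\eta_k/2$. Choosing the minimizer of (8) for $x$ proves (11). Choosing $k=0$ proves $P\le F+\eta_0$. Jensen's inequality gives $P\ge F-\eta_d$. ∎

### B. Impact of adversarial inputs on the search

Fix $F$, $p$ and a node $a$ of depth $k-1$. Let $t^*$ be the $k$th coordinate of the minimizer in (8). Choose consecutive grid values $t_0<t_1$ with $t_0\le t^*\le t_1$, and call $(a,t_0)$ and $(a,t_1)$ the *principal children* of $a$. They do not depend on the seed.

**Lemma 3.** *The following hold for every seed.*

*(a) Every node of depth $k$ with gap at most $7\eta_k$ is a principal child.*

*(b) Every node in $\mathcal L_k$, $k\ge1$, has gap at most $5\eta_k$.*

*(c) Search$(p)$ contains every $z\in\Lambda$ that minimizes $y(z)-\langle p,z\rangle$ to within $\eta_d$.*

*Proof.* (a) Let $\psi(t)$ be the minimum of $F-\langle p,\cdot\rangle$ over the points of $C$ with prefix $(a,t)$. This function is $\gamma$-strongly convex on $[-1,1]$, with minimizer $t^*$. For a grid value $t>t_1$, the point $t_1$ minimizes $\psi$ on $[t_1,t]$. Hence $\psi(t)\ge\psi(t_1)+\gamma h_k^2/2$. The case $t<t_0$ is symmetric. Offsets of siblings differ by at most $\gamma h_k^2/4$. Every nonprincipal child therefore has gap at least $\gamma h_k^2/4>7\eta_k$.

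(b) Step 2 examines both principal children, and hence the best child. Differences of computed values have error at most $\eta_k$. So step 3 keeps every child of gap at most $3\eta_k$ and no child of gap above $5\eta_k$.

(c) Let $a'$ be the ancestor of $z$ at depth $k$. Applying (11) to $a'$ and to its best sibling shows that its gap is at most $2\eta_k+\eta_d\le3\eta_k$. By induction on $k$, all ancestors of $z$ and $z$ itself are kept. ∎

In particular, $|\mathcal L_k|\le2^k$ for every seed. The next proposition replaces this bound by $B$ for all inputs at once. It therefore covers inputs chosen by an attacker who knows the seed.

**Proposition 1.** *Let $\mathcal H$ be a family of admissible functions, fixed before the seed is drawn. Suppose that $N$ of its members approximate every member within $\eta_d/2$, uniformly on $C$. With probability at least $1-\delta$, we have $|\mathcal L_k|\le B$ for all $k$, all $F\in\mathcal H$ and all $p\in[-\Pi,\Pi]^d$.*

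*Proof.* First fix $F$ and $p$. Let $\mathcal T(F,p)$ be the subtree obtained from the root by keeping, at each depth $k$, the children with gap at most $7\eta_k$. By Lemma 3(a), each of its internal nodes has one or two children. These are determined by the labels of the two principal children. Call a node a *split* if both are kept.

A split requires $|V_p(a,t_0)-V_p(a,t_1)|\le7\eta_k$. Given $\xi(a,t_1)$, this confines $\xi(a,t_0)$ to an interval of length

$$\frac{14\eta_k}{\gamma h_k^2/4}=\frac{56}{\gamma^2Q^2}<\frac1Q.$$

The interval contains at most one of the $Q$ possible labels.

Explore $\mathcal T(F,p)$ breadth first, and stop at the $B$th split if there is one. Each explored level has at most $B$ nodes. Hence at most $dB$ internal nodes are examined and at most $2dB$ labels are read. By $2dB$-wise independence, the exploration has the same distribution as with independent labels.

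Each examination reads two new labels, so it finds a split with conditional probability at most $1/Q$. Consequently,

$$\Pr\{\mathcal T(F,p)\text{ has at least }B\text{ splits}\}\le\binom{dB}{B}Q^{-B}\le\Big(\frac{ed}{Q}\Big)^B\le Q^{-B/2}.\tag{12}$$

Now cover $[-\Pi,\Pi]^d$ by the grid of spacing $Q^{-2d-3}$. This grid has at most $(2Q^{3d+4}+1)^d\le Q^{8d^2}$ points, and it approximates every $p$ within $\eta_d/2$ in the $\ell_1$ norm. Apply (12) to every pair $(F',p')$ formed from the $N$ covering functions and these points. By (5), the total failure probability is at most $NQ^{8d^2-B/2}\le\delta$.

For arbitrary $(F,p)$, choose such a pair with

$$\sup_{z\in C}\big|F(z)-F'(z)-\langle p-p',z\rangle\big|\le\eta_d.$$

The gaps for the two pairs differ by at most $2\eta_d$. By Lemma 3(b), every node kept by the search for $(F,p)$ belongs to $\mathcal T(F',p')$. Outside the failure event, that tree has fewer than $B$ splits, and hence at most $B$ nodes on each level. ∎

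### C. Exact oracles

**Lemma 4.** *For every seed, Algorithm 2 returns the exact minimizer and value of (9). Its number of calls to Search is polynomial in $d$, $\log Q$ and $\log(2+s)$, uniformly in $b$.*

*Proof.* Any two heights differ by less than $Q=\Pi h_d$. If $p_k\ge\Pi$ and a grid point has $z_k<1$, then replacing $z_k$ by $1$ strictly decreases $y(z)-\langle p,z\rangle$. Together with the symmetric case, this gives

$$|p_k|\ge\Pi\ \Longrightarrow\ z_k=\operatorname{sign}p_k\ \text{ for every minimizer $z$ of }y-\langle p,\cdot\rangle\text{ on }\Lambda.\tag{13}$$

Let $z^*$ solve (9) with $\bar b$ in place of $b$. Then $p^*=\bar b-sz^*$ belongs to $\partial P(z^*)$. Choose $\lambda$ attaining (6) at $z^*$. Since $z^*$ minimizes $P-\langle p^*,\cdot\rangle$, every point in the support of $\lambda$ minimizes $y-\langle p^*,\cdot\rangle$.

By (13), $|p_k^*|\ge\Pi$ implies $z_k^*=\operatorname{sign}p_k^*$. Since $|\bar b_k|\le\Pi+s$, it follows that $\|p^*\|_\infty\le\Pi$. It also follows that $z_k^*=\operatorname{sign}b_k$ in each clipped coordinate. Thus $b-\bar b$ lies in the normal cone of $C$ at $z^*$, and $z^*$ also solves (9) for $b$.

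Because $z^*\in\partial P^*(p^*)$, the point $p^*$ minimizes the $1$-strongly convex function $H$. Lemma 3(c) shows that step 2 evaluates $P^*$ correctly. Hence $\|\hat p-p^*\|_1\le\eta_d/2$. Every point in the support of $\lambda$ therefore minimizes $y-\langle\hat p,\cdot\rangle$ to within $\eta_d$, and it appears in Search$(\hat p)$. The restricted program has the same value as (9). By strong convexity of (9), it returns $z^*$. Fact 1 bounds the number of calls. ∎

**Theorem 1.** *Under Assumptions 1 and 3, the surrogate (7) has the following properties for every seed.*

*(a) $\phi\in\mathcal F_{\mu,M}$.*

*(b) $|\phi(\theta)-f(\theta)|\le\epsilon$ and $\|\nabla\phi(\theta)-\nabla f(\theta)\|\le\epsilon$ whenever $\|\theta\|\le R$.*

*(c) One call to Algorithm 2 gives $\phi(\theta)$ and $\nabla\phi(\theta)$ exactly, for any $\theta\in\mathbb R^d$. One call also gives the unique solution of $\nabla\phi(\theta)+\tau\theta=v$, for any $v\in\mathbb R^d$ and $\tau\ge0$ with $\mu+\tau>0$.*

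*With probability at least $1-\delta$ over a seed drawn independently of $f$, all these calls use polynomially many evaluations of $\tilde f$, with one bound for all $\theta$, $v$ and $\tau$.*

*Proof.* (a) The Moreau envelope $\phi_0$ belongs to $\mathcal F_{0,1}$.

(b) Let $\|x\|\le R/r$. By Lemmas 1 and 2, the problems in (7) and (10) minimize over $C$ two $1$-strongly convex functions that differ by at most $\eta_0$. Their values differ by at most $\eta_0\le\gamma$. Their minimizers, and hence the gradients $\nabla\phi_0(x)$ and $\nabla f_\gamma(x)$, differ by at most $\sqrt{2\eta_0}\le\gamma$.

Also $|f_0(x)|\le1$ and $\|\nabla f_0(x)\|\le1$. So $f_\gamma$ and $f_0$ differ by at most $3\gamma$ in value and in gradient. After rescaling, both total errors are at most $4\gamma\Delta r^2\le\epsilon$.

(c) With $s=1$ and $b=x$, problem (9) has value $\phi_0(x)-\frac12\|x\|^2$, and $\nabla\phi_0(x)=x-z^*$. For the equation, take

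$$s=\frac{\mu+\tau}{M+\tau},\qquad b=\frac{v}{r(M+\tau)},\qquad\theta=\frac{\Delta rz^*+v}{M+\tau}.$$

Then $\theta/r-z^*=b-sz^*\in\partial P(z^*)$. Hence $\nabla\phi(\theta)=M\theta-\Delta rz^*=v-\tau\theta$. Uniqueness follows from (a).

Finally, apply Proposition 1 with $\mathcal H=\{F\}$. On its event, every search solves $O(dB)$ convex programs to $O(d\log Q)$ bits. Since $s\le1$ in both uses of Algorithm 2, Lemmas 1 and 4 give the evaluation bound. ∎

The constants $\mu$ and $M$ are preserved exactly, and the cost does not grow as $\mu\to0$. For rational parameters and inputs, the running time is also polynomial when their encoding lengths are included. This uses the exact polynomial-time solvability of convex quadratic programming [19].

**Theorem 2.** *Under Assumptions 2 and 3, for every seed, $\phi(\theta)=DR\,P(\theta/R)$ is a rational polyhedral convex function with domain $[-R,R]^d$, and $|\phi-f|\le\epsilon$ there. With probability at least $1-\delta$ over a seed drawn independently of $f$, both of the following hold.*

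*(a) For all $v$ and $\tau>0$, the solution of $v\in\partial\phi(\theta)+\tau\theta$ is computed exactly. The number of evaluations is polynomial, with $\log(2+\tau)$ as an additional parameter.*

*(b) At every rational point of the domain, the value and a subgradient of $\phi$ are computed exactly. The time is polynomial, with the encoding length of the point as an additional parameter.*

*Proof.* Lemmas 1 and 2 give $|\phi-f|\le DR(\gamma d+\eta_0)\le\epsilon$. Part (a) follows from Proposition 1 and Lemma 4 with $s=\tau R/D$, $b=v/D$ and $\theta=Rz^*$.

For (b), let $\bar p$ be $p$ clipped to $[-\Pi,\Pi]^d$. By (13), $P^*(p)=P^*(\bar p)+\|p-\bar p\|_1$. Thus, for $x\in C$,

$$P(x)=\max\{\langle p,x\rangle-t:\ \|p\|_\infty\le\Pi,\ \ t\ge\langle p,z\rangle-y(z)\text{ for all }z\in\Lambda\},$$

and every optimal $p$ is a subgradient at $x$. Each inequality has polynomial encoding length, and Search provides exact separation. Fact 2 completes the proof. ∎

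Theorem 2 also applies to convex bodies. Suppose that $K$ contains the unit ball and lies in the ball of radius $R$, both centered at the origin. Its gauge is $1$-Lipschitz and can be evaluated by bisection from a repeatable approximate membership oracle. The rational polytope $\{\phi\le1\}$ then lies between $(1-\epsilon)K$ and $(1+\epsilon)K$. With probability at least $1-\delta$, it has an exact polynomial-time separation oracle.

For a fixed learning model, the data may even be chosen after the seed.

**Corollary 1.** *Let $\{f_X:X\in\mathcal X\subseteq[-1,1]^m\}$ be a fixed family satisfying Assumptions 1 and 3 with common constants. Suppose that*

$$|f_X(\theta)-f_{X'}(\theta)|\le A(1+\|\theta\|^2)\|X-X'\|_\infty.$$

*For a suitable $N$ in (5), with probability at least $1-\delta$, one seed satisfies the cost bound of Theorem 1 for every $X\in\mathcal X$. The polynomial now also depends on $m$ and $\log(2+A)$.*

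*Proof.* For $z\in C$, the maximum in (3) is attained in $\|x\|\le2\sqrt d/\gamma$. Hence $F_X(z)$ is Lipschitz in $X$ with constant $A(1+4dr^2/\gamma^2)/(\Delta r^2)$. Covering $\mathcal X$ gives an $\eta_d/2$-cover of the family with $\log N$ polynomial. Now apply Proposition 1. ∎

### D. Convergence of ADMM

Let $L_-$ and $L_+$ be the Laplacian and the signless Laplacian of the network, acting blockwise on $\mathbb R^{nd}$. Let $\sigma_-$ be the smallest nonzero eigenvalue of $L_-$, and let $\sigma_+=\|L_+\|$. For $\mu>0$, put $\bar R=R+\epsilon/\mu$ and

$$\rho=\min\Big\{\frac{2\mu}{c\sigma_++2M^2/(c\sigma_-)},\ \frac{\sigma_-}{2\sigma_+}\Big\},\qquad E=nc\sigma_+\bar R^2+\frac{n(D+\epsilon+M\bar R)^2}{c\sigma_-}.$$

**Theorem 3.** *Suppose that every honest loss satisfies Assumptions 1 and 3 with common constants and $\mu>0$. Each honest worker draws a seed independently of its loss and runs (1)–(2) with $g_i=\nabla\phi_i$.*

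*(a) Under any attack, every honest update has a unique solution, which is computed exactly. With probability at least $1-n\delta$, one polynomial bounds the evaluations of every honest update in every iteration. This holds even if the attackers know all seeds and losses.*

*(b) Suppose that there are no attackers, that the minimizer $\theta^*$ of $\sum_if_i$ has norm at most $R$, and that $U\ge\sqrt{(1+1/\rho)E/c}$. For every choice of seeds, no neighbor is ever rejected. Moreover, there is a point $\bar\theta$ with $\|\bar\theta-\theta^*\|\le\epsilon/\mu$ such that*

$$\sum_i\|\theta_i^{k+1}-\bar\theta\|^2\le\frac{E}{2\mu}(1+\rho)^{1-k}\qquad(k\ge1).$$

*Proof.* Part (a) follows from Theorem 1 and a union bound. For (b), we apply the first-order energy argument of [1] to the surrogates, at first with the test switched off.

Let $\bar\theta$ minimize $\sum_i\phi_i$. Since $\|\sum_i\nabla\phi_i(\theta^*)\|\le n\epsilon$, we have $\|\bar\theta-\theta^*\|\le\epsilon/\mu$. Define stacked vectors by

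$$x_i^k=\theta_i^k-\bar\theta,\qquad\nu_i^k=\alpha_i^k+\nabla\phi_i(\bar\theta),\qquad w_i^k=\nabla\phi_i(\theta_i^k)-\nabla\phi_i(\bar\theta).$$

Then $\nu^k$ lies in the range of $L_-$, and the updates become

$$w^{k+1}+\nu^{k+1}+cL_+(x^{k+1}-x^k)=0,\qquad\nu^{k+1}-\nu^k=cL_-x^{k+1}.\tag{14}$$

Put $E_k=c\|x^k\|_{L_+}^2+c^{-1}\|\nu^k\|_{L_-^\dagger}^2$, so that $E_1\le E$. Taking the inner product of the first equation with $2x^{k+1}$ gives

$$E_k-E_{k+1}\ge2\mu\|x^{k+1}\|^2+c\|x^{k+1}-x^k\|_{L_+}^2+c\|x^{k+1}\|_{L_-}^2.\tag{15}$$

The same equation and $\|w^{k+1}\|\le M\|x^{k+1}\|$ give

$$E_{k+1}\le\Big(c\sigma_++\frac{2M^2}{c\sigma_-}\Big)\|x^{k+1}\|^2+\frac{2c\sigma_+}{\sigma_-}\|x^{k+1}-x^k\|_{L_+}^2.$$

Hence $(1+\rho)E_{k+1}+c\|x^{k+1}\|_{L_-}^2\le E_k$. Together with (15), this proves the rate. Summing with weights also gives $c\sum_{k\ge1}(1+\rho)^{k-1}\|x^{k+1}\|_{L_-}^2\le E$. By the Cauchy–Schwarz inequality, every edge satisfies

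$$\sum_{k\ge1}\|\theta_i^k-\theta_j^k\|\le\sum_{k\ge1}\|x^{k+1}\|_{L_-}\le\sqrt{(1+1/\rho)E/c}\le U.$$

Switching the test on therefore changes nothing. ∎

By part (a), the honest workers run precisely the first-order method on losses that the attackers cannot influence. Any guarantee for that method over $\mathcal F_{\mu,M}$ applies to these losses with unchanged constants. We do not claim that the deviation test recovers the true minimizer under attack.

## V. Worked Examples

### A. Central differences

Let $d=5$, $a_l=4e_l-\mathbf 1$ and $u>0$. The function

$$f(\theta)=\frac12\|\theta\|^2+\frac32\sum_{l=1}^5\big(|\langle a_l,\theta\rangle|-2u\big)_+^2$$

belongs to $\mathcal F_{1,49}$. For $|t|\le u$, only the $l$th term of the sum can be nonzero at $t\mathbf 1\pm ue_l$, where it equals $(u\mp t)^2$. The central-difference estimate of radius $u$ is therefore $g(t\mathbf 1)=-2t\mathbf 1$. With $c=1$ and one neighbor, the first update is $g(\theta)+2\theta=0$. It has a whole segment of solutions.

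Next take two honest workers with $c=2$ and losses $f(\theta)\mp2u\langle\mathbf 1,\theta\rangle$. Substitution into (1)–(2) shows that

$$\theta_1^k=-\theta_2^k=(-1)^ku\mathbf 1,\qquad k\ge2,$$

is a valid run until the test fires. The deviation statistic grows by $2\sqrt5\,u$ per iteration, so it exceeds every threshold. This run uses a fixed radius, whereas [3] lets the radius tend to zero. Theorem 3(b) excludes such behavior at one fixed evaluation accuracy.

### B. The role of the offsets

Take $F(z)=\frac12\|z\|^2$, set all labels to zero, and let $p=(h_1/2,\dots,h_d/2)$. Every prefix of a point of $\prod_k\{0,h_k\}$ has gap zero, so Search$(p)$ returns $2^d$ points. Unequal spacings alone thus leave inputs on which the search is exponential. Proposition 1 shows that random offsets remove all such inputs at once.

## VI. Conclusion

We have shown that repeatable function values of polynomial precision give exact first-order and proximal oracles for a fixed convex surrogate that is close to the loss on a prescribed bounded set. Convexity and exactness hold for every seed, and only the cost is random. In the smooth case, both curvature constants are preserved, so zeroth-order ADMM becomes first-order ADMM on nearby losses.

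The result concerns complexity, and the nested ellipsoid computations are not meant as a practical replacement for finite differences. We have not determined whether a deterministic method can have polynomial cost for all convex losses. We also do not know whether the same cost is possible with a number of bits that is only logarithmic in $d$.
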